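\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\XA}{\bm{X},\bm{A}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{\sc A Martingale Proof of Asymptotic Normality Under Network Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the central limit theorem (CLT) of Leung and
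Loupos for doubly robust estimators on one large network, where interference
affects outcomes and treatment take-up alike. The existing argument establishes
$\psi$-dependence and invokes a network CLT based on Stein's method. We instead
reveal the unobservables one at a time and control both conditions of the
classical martingale CLT by the same sum over pairs of units. The proof is
self-contained apart from textbook inequalities and needs only one of the two
original summability conditions. We also correct an off-by-one error in the
dependence coefficient and show by example that the theorem is false without a
correction.
\end{abstract}

\section{Introduction}

An estimator computed from a single network averages terms that may all be
correlated. With peer effects, a shock to one unit changes the treatments of
others, and those treatments change outcomes further away. Theorem 1 of
\citet{LL}, henceforth LL, states that the doubly robust estimator is
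nevertheless asymptotically normal if these effects fade quickly enough relative
to the growth of neighborhoods.\footnote{We cite the revised version of LL, in
which Assumption 6 has parts (a)--(d) and the appendix sections are SA.1--SA.5.}
This is the basis for inference when the nuisance functions are estimated with
graph neural networks (GNNs).

The existing proof has two layers. LL first show that the summands are
$\psi$-dependent (their Lemmas SA.4.2--SA.4.4), which means bounding covariances
between Lipschitz functions of any two groups of summands. They then apply
Theorem 3.2 of \citet{KMS}, henceforth KMS. Most of the work lies in that
theorem, which requires Stein's method, covariance inequalities for products of
unbounded variables, and separate estimates for triples and quadruples of units.
However, the summands in this model are functions of independent shocks, and
passing to $\psi$-dependence discards that information.

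\subsection{Contributions}

Our main contribution is a proof that uses neither layer. We truncate each
summand to a neighborhood and write it as a sum of martingale increments, one
for each shock. We define the \emph{overlap} of two units as the sum of the
absolute products of their increments. Distant units have small overlap because
every shock is far from at least one of them. By the Cauchy--Schwarz inequality,
one weighted sum of squared overlaps bounds both the fourth moments of the
martingale's increments and the variance of its quadratic variation. Nothing
more is needed for normality.

The argument also proves more. LL impose two summability conditions, one for
triples and one for quadruples, together with a uniform bound on the dependence
coefficient. We use neither the condition for triples nor the uniform bound.

Finally, the printed statement needs a repair. At distances divisible by four,
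LL treat as independent two approximations that can share a shock. We shift the
index of their coefficient by one at those distances, and Proposition
\ref{pcounter} shows that the unshifted statement is false. When degrees are
bounded or each treatment depends only on the unit's own shock, we prove the
unshifted statement as well.

\subsection{Related Literature}

The model extends the approximate neighborhood interference (ANI) framework of
\citet{Leung} to observational data. Our linearization of the estimator is the
standard one, taken from LL and \citet{Farrell}. What we replace is the proof
that the linear term is asymptotically normal.

Applying the CLT of \citet{McLeish} to a Doob martingale is an established
strategy. \citet{Janson} uses it to remove superfluous conditions from CLTs for
$m$-dependent arrays. The closest work on networks is \citet{JWWX}, who also
reveal independent unit-level shocks in turn. Their Theorem 3.4 restricts sums
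of first- and second-order effects of individual shocks, whereas LL restrict the
joint effect of all distant shocks. \citet[Appendix B]{LE} state a Doob
martingale CLT under interference that takes convergence of the quadratic
variation as a hypothesis. Our addition is the overlap bound, which derives this
convergence from LL's conditions with their exponents unchanged.

Several other devices are borrowed. Redrawing shocks and truncating by
conditional expectation come from the literature on functional dependence
\citep{Wu,EVW} and are applied to networks by \citet{SZ}. We bound a variance in
the manner usual for dependency graphs \citep[e.g.][]{Ross}. Our counting lemma
is a variant of the counts for which KMS designed their measure of network
density.

Section \ref{ssetup} recalls the model and estimator. Section \ref{stheory}
states the results, and Section \ref{sconc} concludes. Proofs are collected in
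the appendix.

Throughout, $\bm{A}$ is the adjacency matrix of a simple undirected graph on
$\N_n=\{1,\dots,n\}$, and $\ell(i,j)$ is its shortest-path distance. For real
$s$, write $\N(i,s)=\{j\colon \ell(i,j)\le s\}$, $n(i,s)=|\N(i,s)|$, and
$\N^\partial(i,s)=\{j\colon \ell(i,j)=s\}$. A set used as a subscript restricts
an array to that set. A maximum over the empty set is zero.

\section{Setup}\label{ssetup}

We keep LL's numbering of assumptions. Unit $i$ has covariates $X_i$, an outcome
shock $\varepsilon_i$, and a selection shock $\nu_i$, and bold symbols stack
these over units. Binary treatments and real potential outcomes are given by
\[
  D_i=h_n(i,\XA,\bm{\nu}) \quad\text{and}\quad
  Y_i(\bm{d})=g_n(i,\bm{d},\XA,\eps),
\]
and the observed outcome is $Y_i=Y_i(\bm{D})$. Running the model on $\N(i,s)$
alone produces
\begin{align*}
  D_i^{(s)}&=h_{n(i,s)}(i,\bm{X}_{\N(i,s)},\bm{A}_{\N(i,s)},\bm{\nu}_{\N(i,s)}),\\
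  Y_i^{(s)}(\bm{d})&=g_{n(i,s)}(i,\bm{d}_{\N(i,s)},\bm{X}_{\N(i,s)},
  \bm{A}_{\N(i,s)},\eps_{\N(i,s)}).
\end{align*}

\begin{assump}[Unconfoundedness]\label{aunc}
  Given $(\XA)$, the arrays $\eps$ and $\bm{\nu}$ are independent.
\end{assump}

\begin{assump}[ANI]\label{aani}
  For all $n$, $i$, and $s\ge0$, almost surely,
  \[
    \E\big[|Y_i-Y_i^{(s)}(\bm{D})| \mid \bm{D},\XA\big]\le\gamma_n(s)
    \quad\text{and}\quad
    \E\big[|D_i-D_i^{(s)}| \mid \XA\big]\le\eta_n(s),
  \]
  where $\gamma_n(s),\eta_n(s)\to0$ as $s\to\infty$, uniformly in $n$.
\end{assump}

\subsection{Estimand}

Let $T_i=f_n(i,\bm{D},\bm{A})$ be an exposure with values in a discrete set
$\mathcal{T}$, and let $\M_n\subseteq\N_n$ be a subpopulation of size $m_n$.
Suppressing the arguments $(\XA)$, write $p_t(i)=\prob(T_i=t\mid\XA)$ and
$\mu_t(i)=\E[Y_i\mid T_i=t,\XA]$. For fixed $t,t'\in\mathcal{T}$, the target is
\[
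  \tau(t,t')=\frac1{m_n}\sum_{i\in\M_n}\big(\mu_t(i)-\mu_{t'}(i)\big).
\]

\begin{assump}[Exposure Mappings]\label{aexp}
  $\M_n$ consists of the units whose degrees lie in a given interval. Each
  $t\in\mathcal{T}$ is associated with some $d\in\{0,1\}$ and an interval
  $\bm{\Delta}$ such that, for every $i$, $T_i=t$ exactly when $D_i=d$ and
  $\sum_jA_{ij}D_j\in\bm{\Delta}$.
\end{assump}

\subsection{Estimator}

Abbreviate $\ind_i(t)=\ind\{T_i=t\}$. Given first-stage estimates $\hat p_t(i)$
and $\hat\mu_t(i)$, the doubly robust estimator is
\[
  \hat\tau(t,t')=\frac1{m_n}\sum_{i\in\M_n}\big(\hat\rho_t(i)-\hat\rho_{t'}(i)\big),
  \qquad
  \hat\rho_t(i)=\frac{\ind_i(t)(Y_i-\hat\mu_t(i))}{\hat p_t(i)}+\hat\mu_t(i).
\]
LL obtain the first stage from GNNs. Like their theorem, ours depends on that
choice only through Assumptions \ref{amom}(b) and \ref{agnn} below.

\section{Asymptotic Theory}\label{stheory}

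Set $Z_i=0$ for $i\notin\M_n$, and otherwise let
\begin{equation}\label{Z}
  Z_i=\frac{\ind_i(t)(Y_i-\mu_t(i))}{p_t(i)}
     -\frac{\ind_i(t')(Y_i-\mu_{t'}(i))}{p_{t'}(i)}.
\end{equation}
Each $Z_i$ has mean zero given $(\XA)$, and $S=\sum_iZ_i$ equals
$\sum_{i\in\M_n}\varphi_{t,t'}(i)$ in LL's notation. Define
$\sigma_n^2=m_n^{-1}\var(S\mid\XA)$.

\begin{assump}[Moments]\label{amom}
  For constants $p>4$, $M<\infty$, and $0<\underline\pi\le\overline\pi<1$, the
  following hold a.s.
  (a) $\E[|Y_i(\bm{d})|^p\mid\XA]<M$ for all $n,i,\bm{d}$.
  (b) $m_n/n\ge\underline\pi$ and
  $p_t(i),\hat p_t(i)\in[\underline\pi,\overline\pi]$ for all $n$, $t$, and
  $i\in\M_n$.
  (c) $\liminf_n\sigma_n^2>0$.
\end{assump}

\begin{assump}[GNNs]\label{agnn}
  Fix any $t\in\mathcal{T}$, and take averages over $i\in\M_n$.
  (a) The averages of $(\hat p_t(i)-p_t(i))^2$ and $(\hat\mu_t(i)-\mu_t(i))^2$
  are $o_p(1)$, with product $o_p(n^{-1})$.
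  (b) The averages of
  \begin{align*}
    \Psi_{p_t}(i)&=\ind_i(t)(Y_i-\mu_t(i))\big(\hat p_t(i)^{-1}-p_t(i)^{-1}\big)
    \quad\text{and}\\
    \Psi_{\mu_t}(i)&=(\hat\mu_t(i)-\mu_t(i))\big(1-\ind_i(t)p_t(i)^{-1}\big)
  \end{align*}
  are $o_p(n^{-1/2})$.
\end{assump}

The last assumption weighs the density of the network against the strength of
interference. The former is measured by the KMS coefficient
\begin{multline*}
  c_n(s,v;k)=\inf_{\alpha>1}
  \bigg(\frac1n\sum_{i}\max_{j\in\N^\partial(i,s)}
  |\N(i,v)\setminus\N(j,s-1)|^{k\alpha}\bigg)^{1/\alpha}\\
  \times\bigg(\frac1n\sum_{i}|\N^\partial(i,s)|^{\alpha/(\alpha-1)}\bigg)^{1-1/\alpha}.
\end{multline*}
With $\Lambda_n$ as in part (b) below, the latter is measured by
\begin{equation}\label{psi}
  \psi_n(s)=\gamma_n(s/4)+\eta_n(s/4)\max_i
  \big(1+n(i,1)+\Lambda_n(i,s/4)\,n(i,s/4)\big).
\end{equation}

\begin{assump}[Weak Dependence]\label{adep}
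  (a) Given $(\XA)$, the pairs $(\varepsilon_i,\nu_i)$ are independent across
  $i$.
  (b) There are constants $\Lambda_n(i,s)$ such that the functions
  $G_i^{(s)}(\bm{d})=\E[Y_i^{(s)}(\bm{d})\mid\XA]$ a.s.\ satisfy
  \[
    |G_i^{(s)}(\bm{d})-G_i^{(s)}(\bm{d}^*)|
    \le\Lambda_n(i,s)\sum_{j\in\N(i,s)}|d_j-d_j^*|
    \quad\text{for all } n,i,s,\bm{d},\bm{d}^*.
  \]
  (c) $\sup_n\max_{s\ge1}\psi_n(s)<\infty$ a.s.
  (d) For some positive $v_n\to\infty$ and both $k=1$ and $k=2$, almost surely,
  \begin{gather}
    n^{-k/2}\sum_{s=0}^\infty c_n(s,v_n;k)\,\psi_n(s)^{1-(2+k)/p}\to0,\label{sum}\\
    n^{3/2}\psi_n(v_n)^{1-1/p}\to0.\label{tail}
  \end{gather}
\end{assump}

In \eqref{sum}, $\psi_n(s)$ is meant to bound the dependence between units at
distance $s$. It is the error from approximating each unit using the shocks
within distance $2\lfloor s/4\rfloor$. The two sets of shocks are disjoint unless
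$s$ is a multiple of four, in which case they meet at a midpoint. LL handle $s=0$
with the convention $\psi_n(0)=1$ (their Definition SA.4.1), but the other
multiples also need attention. For integers $s\ge0$, we therefore define
\[
  \theta_n(s)=\begin{cases}
    1 & \text{if } s=0,\\
    \psi_n(s-1) & \text{if } s\in\{4,8,12,\dots\},\\
    \psi_n(s) & \text{otherwise.}
  \end{cases}
\]

\begin{theorem}\label{tclt}
  Let Assumptions \ref{aunc}--\ref{agnn} and \ref{adep}(a)--(b) hold. Suppose
  that, for some positive $v_n\to\infty$, \eqref{tail} holds and \eqref{sum}
  holds for $k=2$ with $\theta_n$ in place of $\psi_n$. Then
  \[
    \sigma_n^{-1}\sqrt{m_n}\big(\hat\tau(t,t')-\tau(t,t')\big)\dto\N(0,1).
  \]
  If $\sup_n\max_in(i,1)<\infty$ a.s.\ or $\eta_n(0)=0$ for all $n$, one may
  instead take $\theta_n(s)=\psi_n(s)$ for all $s\ge1$.
\end{theorem}
\begin{proof}
  See Section \ref{sproofs}.
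\end{proof}

\noindent LL's statement has $\sigma_n^{-1/2}$, a misprint for the
$\sigma_n^{-1}$ in their proof. They verify Assumption \ref{adep}(d) from an
exponential upper bound on $\psi_n$ (their Section SA.2). Since $\theta_n$ obeys
the same bound up to a constant, those calculations are unaffected. In general,
however, the shift cannot be omitted.

\begin{proposition}\label{pcounter}
  There is a sequence of models that satisfies Assumptions
  \ref{aunc}--\ref{adep}, whether $\psi_n(0)$ is set to one or given by
  \eqref{psi}, and for which
  $\sigma_n^{-1}\sqrt{m_n}(\hat\tau(1,0)-\tau(1,0))$ converges in distribution
  to a uniform draw from $\{-1,1\}$.
\end{proposition}
\begin{proof}
  See Section \ref{sproofs}.
\end{proof}

The next example shows that dropping the case $k=1$ of \eqref{sum} enlarges the
class of admissible networks.

\begin{example}[Cliques]
  Let $\bm{A}$ consist of disjoint cliques of size $K\ge2$, with $\eta_n=0$ and
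  $\gamma_n(s)=\ind\{s<1\}$. The sum in \eqref{sum} has order $K^{k+1}$. The case
  $k=1$ thus requires $K=o(n^{1/4})$, while Theorem \ref{tclt} allows
  $K=o(n^{1/3})$.
\end{example}

\begin{remark}
  The proof reveals all selection shocks before any outcome shock. The first $n$
  increments then involve only the conditional mean of $Z_i$ given $\bm{D}$,
  which Assumption \ref{adep}(b) is suited to control. The last $n$ increments
  hold $\bm{D}$ fixed, as in the first inequality of Assumption \ref{aani}. Hence
  we need no Lipschitz condition on the outcomes themselves.
\end{remark}

\section{Conclusion}\label{sconc}

Asymptotic normality under network confounding follows from the classical
martingale CLT and a bound on pairwise overlaps. Working directly with the
independent shocks avoids the theory of $\psi$-dependence and removes one
summability condition. As in LL, the first-stage requirements remain high level.
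We have not revisited their separate results on variance estimation and GNN
depth.

\newpage
\part*{Supplementary Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{SA.\arabic{section}}
\numberwithin{equation}{section}

\section{Supporting Lemmas}

Until Step 4 of the proof of Theorem \ref{tclt}, we fix a realization of the
sequence $(\XA)$ at which the almost sure hypotheses hold, and all probabilities
are conditional on $(\XA)$. The constant $C$ depends only on
$(p,M,\underline\pi)$ and may change between appearances.

List the shocks as
$(\xi_1,\dots,\xi_{2n})=(\nu_1,\dots,\nu_n,\varepsilon_1,\dots,\varepsilon_n)$.
They are independent by Assumptions \ref{aunc} and \ref{adep}(a). Let
$B(i,s)\subseteq\{1,\dots,2n\}$ index the shocks of the units in $\N(i,s)$, and
define
\[
  \E_BF=\E[F\mid\bm{\xi}_B] \quad\text{and}\quad
  P_a=\E_{\{1,\dots,a\}}-\E_{\{1,\dots,a-1\}}.
\]
Independence gives $\E_B\E_{B'}=\E_{B\cap B'}$, so $P_a$ commutes with $\E_B$,
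and $P_a\E_B=0$ for $a\notin B$. Since martingale increments are orthogonal, any
square-integrable function $F$ of the shocks satisfies
\begin{equation}\label{redraw}
  \sum_{a\notin B}\E(P_aF)^2\le\E(F-\E_BF)^2=\tfrac12\E(F-F^*)^2,
\end{equation}
where $F^*$ is $F$ recomputed after independently redrawing the shocks outside
$B$.

For $i\in\M_n$, write \eqref{Z} as $Z_i=z_i(\bm{D},\eps)$, where
\[
  z_i(\bm{d},\eps)=\phi_i(\bm{d})Y_i(\bm{d})-\chi_i(\bm{d}).
\]
Because $\bm{D}$ is independent of $\eps$, $\mu_t(i)$ is a weighted average of
$\E Y_i(\bm{d})$ over the vectors $\bm{d}$ in the support $\mathcal{D}$ of
$\bm{D}$ that give $i$ exposure $t$. By Assumptions \ref{aexp} and \ref{amom},
$\phi_i$ and $\chi_i$ are therefore bounded by $C$ and depend only on
$\bm{d}_{\N(i,1)}$. In particular $\E|z_i(\bm{d},\eps)|^p\le C$ for every
$\bm{d}$, and $\E|Z_i|^p\le C$.

\begin{lemma}[Distant Shocks]\label{lfar}
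  Let $u\ge0$, $r=\lfloor u\rfloor$, and $B\supseteq B(i,2r)$. Under the
  assumptions of Theorem \ref{tclt},
  \begin{align}
    \E(Z_i-\E_BZ_i)^2&\le C\big(\gamma_n(u)^{1-2/p}+n(i,u)\eta_n(u)\big)
    \quad\text{if } r\ge1,\label{fara}\\
    \sum_{a\notin B}\E(P_aZ_i)^2&\le C\psi_n(4u)^{1-2/p}.\label{farb}
  \end{align}
\end{lemma}
\begin{proof}
  We may assume $i\in\M_n$. Redraw the shocks outside $B$ to obtain
  $(\bm{\nu}^*,\eps^*)$ and treatments $\bm{D}^*$. The pair $(\bm{D},\bm{D}^*)$
  is independent of $(\eps,\eps^*)$. For $j\in\N(i,r)$, the redraw leaves
  $D_j^{(u)}$ unchanged, so Assumption \ref{aani} gives
  \begin{equation}\label{DD}
    \prob(D_j\ne D_j^*)\le2\eta_n(u).
  \end{equation}
  Suppose $\bm{d},\bm{d}^*\in\mathcal{D}$ agree on $\N(i,\max\{r,1\})$. Then
  $\phi_i$, $\chi_i$, and $Y_i^{(u)}$ take the same values at $(\bm{d},\eps)$ and
  $(\bm{d}^*,\eps^*)$. By Assumption \ref{aani},
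  $\zeta=z_i(\bm{d},\eps)-z_i(\bm{d}^*,\eps^*)$ satisfies
  $\E|\zeta|\le C\gamma_n(u)$, and H\"older's inequality yields
  \begin{equation}\label{zz}
    \E\zeta^2\le(\E|\zeta|)^{1-2/p}(\E|\zeta|^{1+p/2})^{2/p}
    \le C\gamma_n(u)^{1-2/p}.
  \end{equation}

  {\bf Proof of \eqref{fara}.} Use the equality in \eqref{redraw} and condition
  on $(\bm{D},\bm{D}^*)$. If these agree on $\N(i,r)$, apply \eqref{zz}.
  Otherwise use $\E\zeta^2\le C$. By \eqref{DD}, the second case has probability
  at most $2n(i,u)\eta_n(u)$.

  {\bf Proof of \eqref{farb}.} For the terms with $a>n$, apply \eqref{redraw}
  with the set $B\cup\{1,\dots,n\}$ and then \eqref{zz} with $\bm{d}=\bm{d}^*$.
  For $a\le n$, we have $P_aZ_i=P_a\bar z(\bm{D})$, where
  $\bar z(\bm{d})=\E z_i(\bm{d},\eps)$ is bounded by $C$. In view of
  \eqref{redraw} and the inequality $\min\{x,1\}\le x^{1-2/p}$, it suffices to
  show
  \begin{equation}\label{zbar}
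    \E|\bar z(\bm{D})-\bar z(\bm{D}^*)|\le C\psi_n(4u).
  \end{equation}
  Note that $|\E Y_i(\bm{d})-G_i^{(u)}(\bm{d})|\le\gamma_n(u)$ on $\mathcal{D}$.
  If $r\ge1$, Assumption \ref{adep}(b) bounds the left side of \eqref{zbar} by
  \[
    C\Big(\prob(\bm{D}_{\N(i,1)}\ne\bm{D}^*_{\N(i,1)})+\gamma_n(u)
    +\Lambda_n(i,u)\sum_{j\in\N(i,r)}\prob(D_j\ne D_j^*)\Big),
  \]
  and \eqref{zbar} follows from \eqref{DD}. If $r=0$, then $G_i^{(u)}$ depends
  only on $d_i$, which the exposure determines. Thus
  $|\E Y_i(\bm{d})-\mu_t(i)|\le2\gamma_n(u)$ whenever $\bm{d}\in\mathcal{D}$
  gives $i$ exposure $t$, and likewise for $t'$. So $|\bar z|\le C\gamma_n(u)$ on
  $\mathcal{D}$, which again gives \eqref{zbar}.
\end{proof}

\begin{lemma}[Counting]\label{lcount}
  For any nonincreasing sequence $w(s)\ge0$ and any $v\ge0$,
  \[
    \sum_in(i,v)^2\sum_{j\in\N(i,v)}w(\ell(i,j))
    \le12\,n\sum_{s=0}^\infty c_n(s,v;2)\,w(s).
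  \]
\end{lemma}
\begin{proof}
  The $i$th term on the left sums $w(\ell(i,j))$ over $(j,k,l)\in\N(i,v)^3$.
  Since $w$ is nonincreasing, at the cost of a factor of three we may keep only
  the triples in which $j$ is a member nearest to $i$. Put $s=\ell(i,j)\le v$ and
  $b_{ij}=|\N(i,v)\setminus\N(j,s-1)|$. A unit $k\in\N(i,v)$ with
  $\ell(i,k)\ge s$ is counted by $b_{ij}$ if $\ell(j,k)\ge s$ and by $b_{ji}$
  otherwise. Hence there are at most $(b_{ij}+b_{ji})^2\le2b_{ij}^2+2b_{ji}^2$
  choices of $(k,l)$. By symmetry, the left side is at most
  \[
    12\sum_{s=0}^\infty w(s)\sum_i|\N^\partial(i,s)|
    \max_{j\in\N^\partial(i,s)}b_{ij}^2 .
  \]
  H\"older's inequality bounds the inner sum by $n\,c_n(s,v;2)$.
\end{proof}

We need two classical facts about a finite sequence of martingale differences
$U_a$. The first is Burkholder's inequality, which says that
$\E(\sum_aU_a^2)^{p/2}\le C_p\,\E|\sum_aU_a|^p$ for $p>1$, with $C_p$ depending
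only on $p$ \citep[Theorem 2.10]{HH}. The second is a special case of the CLT of
\citet{McLeish}, whose argument we include for completeness.

\begin{lemma}[McLeish]\label{lmart}
  If a triangular array of martingale differences satisfies
  $\sum_a\E U_a^4\to0$ and $\sum_aU_a^2=1+o_p(1)$, then $\sum_aU_a\dto\N(0,1)$.
\end{lemma}
\begin{proof}
  For real $\lambda$, let
  $\Pi=\prod_a(1+\mathrm{i}\lambda U_a\ind\{\sum_{b<a}U_b^2\le2\})$. Then
  $\E\Pi=1$ and $|\Pi|^2\le e^{2\lambda^2}(1+\lambda^2\max_aU_a^2)$, where
  $\E\max_aU_a^2\to0$. With probability tending to one, every indicator equals
  one. The expansion $\log(1+\mathrm{i}x)=\mathrm{i}x+x^2/2+O(|x|^3)$ then gives
  $e^{\mathrm{i}\lambda\sum_aU_a}-e^{-\lambda^2/2}\Pi=o_p(1)$. This difference is
  bounded in $L^2$, so its mean tends to zero.
\end{proof}

\section{Proofs of Main Results}\label{sproofs}

\begin{proof}[Proof of Theorem \ref{tclt}]
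  Write $v=v_n$, and take $n$ large enough that $v\ge4$ and $\psi_n(v)\le1$.
  Define
  \[
    \tilde Z_i=\E_{B(i,v/2)}Z_i,\qquad x_{ia}=P_a\tilde Z_i,\qquad
    U_a=\sum_ix_{ia}.
  \]
  The $U_a$ are martingale differences with sum $\tilde S=\sum_i\tilde Z_i$.
  Since $x_{ia}=\E_{B(i,v/2)}P_aZ_i$, it is a function of the shocks in
  $B(i,v/2)$, and it vanishes unless $a\in B(i,v/2)$.

  \medskip
  {\bf Step 1.} We show that $\tilde S$ approximates $S$. By \eqref{fara} with
  $u=v/4$,
  \[
    \frac1n\E(S-\tilde S)^2\le\sum_i\E(Z_i-\tilde Z_i)^2
    \le Cn\psi_n(v)^{1-2/p}+C\psi_n(v)\sum_in(i,v).
  \]
  The first term tends to zero by \eqref{tail} because
  $1-2/p\ge\frac23(1-1/p)$. So does the second, because $\psi_n(v)=o(n^{-3/2})$
  and the $s=0$ term of \eqref{sum} gives
  $\sum_in(i,v)\le n\,c_n(0,v;2)^{1/2}=o(n^{3/2})$. Assumption \ref{amom}
  implies $\liminf_n\E S^2/n>0$, so
  \begin{equation}\label{approx}
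    \E(S-\tilde S)^2=o(\E S^2)\quad\text{and}\quad
    \sum_a\E U_a^2=\E\tilde S^2\sim\E S^2=m_n\sigma_n^2 .
  \end{equation}

  \medskip
  {\bf Step 2.} Define the overlap $Q_{ij}=\sum_a|x_{ia}x_{ja}|$, which is zero
  if $\ell(i,j)>v$. We show that
  \begin{equation}\label{H}
    H_n\equiv\sum_{i,j}n(i,v)^2\,\E Q_{ij}^2=o(n^2).
  \end{equation}
  Let $V_i=\sum_ax_{ia}^2$. Burkholder's inequality gives $\E V_i^{p/2}\le C$, so
  $\E Q_{ij}^2\le\E[V_iV_j]\le C$ for all $i,j$.

  Now take $u\ge0$ with $\ell(i,j)>4\lfloor u\rfloor$, and abbreviate
  $\psi=\psi_n(4u)$. Let $W_i$ be the sum of $x_{ia}^2$ over
  $a\notin B(i,2\lfloor u\rfloor)$, and define $W_j$ likewise. By Jensen's
  inequality and \eqref{farb}, $\E W_i\le C\psi^{1-2/p}$. Every index $a$ appears
  in $W_i$ or in $W_j$, so
  \[
    Q_{ij}\le(W_iV_j)^{1/2}+(W_jV_i)^{1/2}.
  \]
  For $\kappa>0$, splitting on the event $\{V_j\le\kappa\}$ and using
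  $W_i\le V_i$ and H\"older's inequality gives
  \[
    \E[W_iV_j]\le\kappa\,\E W_i+\kappa^{2-p/2}\,\E[V_iV_j^{p/2-1}]
    \le C\big(\kappa\psi^{1-2/p}+\kappa^{2-p/2}\big).
  \]
  Choose $\kappa=\psi^{-2/p}$, or let $\kappa\to\infty$ if $\psi=0$. We obtain
  \begin{equation}\label{overlap}
    \E Q_{ij}^2\le C\psi_n(4u)^{1-4/p}
    \quad\text{whenever}\quad\ell(i,j)>4\lfloor u\rfloor.
  \end{equation}
  For every integer $s\ge1$, $\theta_n(s)$ has the form $\psi_n(4u)$ with
  $4\lfloor u\rfloor<s$. Hence $\E Q_{ij}^2\le Cw(\ell(i,j))$ for
  $w(s)=\min\{\theta_n(0),\dots,\theta_n(s)\}^{1-4/p}$. Lemma \ref{lcount} and
  \eqref{sum} now yield \eqref{H}.

  \medskip
  {\bf Step 3.} We show that $H_n$ controls both conditions of Lemma
  \ref{lmart}. The set $I_a=\{i\colon a\in B(i,v/2)\}$ has diameter at most $v$,
  so $|I_a|\le n(i,v)$ for $i\in I_a$. By the Cauchy--Schwarz inequality,
  \[
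    \sum_a\E U_a^4\le\sum_a|I_a|^2\,\E\Big(\sum_{i\in I_a}x_{ia}^2\Big)^2
    \le\sum_{i,j}n(i,v)^2\,\E\sum_ax_{ia}^2x_{ja}^2\le H_n.
  \]
  Next, $\sum_aU_a^2=\sum_{i,j}q_{ij}$, where $q_{ij}=\sum_ax_{ia}x_{ja}$ and
  $|q_{ij}|\le Q_{ij}$. The variables $q_{ij}$ and $q_{kl}$ are independent
  unless one of $i,j$ is within distance $v$ of one of $k,l$. With
  $\omega_i=\sum_{j\in\N(i,v)}(\E Q_{ij}^2)^{1/2}$, it follows that
  \[
    \var\Big(\sum_aU_a^2\Big)\le4\sum_i\sum_{k\in\N(i,v)}\omega_i\omega_k
    \le4\sum_in(i,v)\,\omega_i^2\le4H_n.
  \]
  Here the second inequality uses $2\omega_i\omega_k\le\omega_i^2+\omega_k^2$,
  and the third is Cauchy--Schwarz. By \eqref{approx} and \eqref{H}, Lemma
  \ref{lmart} applies to $U_a/(\sigma_n\sqrt{m_n})$, and
  $S/(\sigma_n\sqrt{m_n})\dto\N(0,1)$. This holds for almost every realization of
  the sequence $(\XA)$, and hence unconditionally by dominated convergence.

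  \medskip
  {\bf Step 4.} We account for the first stage. Let $\rho_t(i)$ be
  $\hat\rho_t(i)$ evaluated at the true nuisance functions. Direct expansion
  gives
  \[
    \hat\rho_t(i)-\rho_t(i)=\Psi_{p_t}(i)+\Psi_{\mu_t}(i)
    +\frac{\ind_i(t)(\hat\mu_t(i)-\mu_t(i))(\hat p_t(i)-p_t(i))}
    {\hat p_t(i)p_t(i)}.
  \]
  The first two terms have averages $o_p(n^{-1/2})$ by Assumption
  \ref{agnn}(b). So does the third, by Cauchy--Schwarz and Assumptions
  \ref{amom}(b) and \ref{agnn}(a). The same holds for $t'$, so
  $\sqrt{m_n}(\hat\tau(t,t')-\tau(t,t'))=S/\sqrt{m_n}+o_p(1)$. Step 3 and
  Assumption \ref{amom}(c) give the stated limit.

  \medskip
  {\bf Unshifted coefficients.} For the last sentence of the theorem, only the
  end of Step 2 changes. Let $w(0)=1$ and
  $w(s)=\min\{1,\psi_n(1),\dots,\psi_n(s)\}^{1-4/p}$.

  First suppose degrees are at most $K$. By \eqref{overlap},
  $\E Q_{ij}^2\le Cw(\ell(i,j)-1)$ for $j\ne i$. Since
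  $|\N^\partial(i,s)|\le K|\N^\partial(i,s-1)|$ for $s\ge1$, we get
  $\sum_j\E Q_{ij}^2\le C(1+K)\sum_{j\in\N(i,v)}w(\ell(i,j))$.

  Next suppose $\eta_n(0)=0$. Then $D_j$ is a.s.\ a function of $\nu_j$, so
  \eqref{DD}, and with it Lemma \ref{lfar}, holds for any $B\supseteq B(i,r)$.
  Thus \eqref{overlap} holds whenever $\ell(i,j)>2\lfloor u\rfloor$, which gives
  $\E Q_{ij}^2\le Cw(\ell(i,j))$. In both cases, Lemma \ref{lcount} yields
  \eqref{H}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pcounter}]
  Let $K=\lfloor n^{1/6}\rfloor\ge2$. The network has a hub and $K$ branches.
  Each branch consists of a root linked to the hub, $K$ \emph{selectors} linked
  to the root, $K$ \emph{relays} each linked to all of these selectors, and $K$
  leaves attached to each relay. The remaining units are isolated. Degrees are at
  most $2K$, and the hub's component has $K^3$ leaves and $O(K^2)$ other units.
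  Covariates are nonrandom and record $K$ and each unit's place in this
  construction. Let $T_i=D_i$, $\M_n=\N_n$, and $\eps=\bm{0}$.

  Each $\nu_i$ contains a fair coin. The hub's shock also contains a uniform
  index $J\in\{1,\dots,K\}$ and a uniform sign $R$, and all these variables are
  independent. Every unit's treatment is its coin, except that the $J$th selector
  of each branch chooses its treatment so that $\prod_j(-1)^{D_j}=R$, where $j$
  ranges over the selectors of that branch. A leaf has potential outcome
  $d_i\prod_j(-1)^{d_j}$, with the product over the selectors of its own branch.
  Other outcomes are zero. On a subnetwork, a unit follows the same rule if all
  units named in the rule are present. Otherwise it uses its coin as its
  treatment or zero as its outcome, respectively.

  Here $p_t(i)=1/2$ and $\mu_t(i)=0$, and we use these values as the first-stage
  estimates. Every leaf has $Y_i=D_iR$, so
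  \[
    \sqrt n\big(\hat\tau(1,0)-\tau(1,0)\big)
    =\frac{2R}{\sqrt n}\sum_{i\text{ a leaf}}D_i .
  \]
  The difference between this and $R$ tends to zero in $L^2$. Hence
  $\sigma_n^2\to1$, and the limit is as claimed.

  Assumptions \ref{aunc}, \ref{aexp}--\ref{agnn}, and \ref{adep}(a) are now
  immediate, and Assumption \ref{adep}(b) holds with $\Lambda_n=2$. Each rule
  names only units within distance two, and a unit departs from its coin with
  probability at most $1/K$. So Assumption \ref{aani} holds with
  $\gamma_n(s)=\ind\{s<2\}$ and $\eta_n(s)=K^{-1}\ind\{s<2\}$. It follows that
  $\psi_n(s)\le9\cdot\ind\{s<8\}$, which gives Assumption \ref{adep}(c) and
  \eqref{tail} for any $v_n\to\infty$.

  It remains to check \eqref{sum}. Leaves in different branches are at distance
  eight, so only $O(K^5)$ pairs of distinct units are at distance less than
  eight. All neighborhoods have size $O(K^3)$. Letting $\alpha\to\infty$ in the
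  definition of $c_n$ gives $c_n(s,v_n;k)=O(K^{3k}K^5/n)=O(K^{3k-1})$ for
  $1\le s\le7$. Letting $\alpha\to1$ gives $c_n(0,v_n;k)\le1+O(K^{3k-3})$. Since
  $n^{k/2}\sim K^{3k}$, \eqref{sum} holds for $k=1,2$.
\end{proof}

\end{document}
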